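# The support of global solutions to random standard quadratic optimization problems with a shifted diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract** Random instances of the standard quadratic optimization problem are known to have very sparse global solutions. We ask how much of this sparsity survives when a number $t\ge0$ is added to each diagonal entry. Suppose that the entries are independent centered normals, of variance $1$ off the diagonal and $\sigma^2\in[1,2]$ on it, and put $\tau=(\sigma-1)\sqrt{2\log n}$. If $\sigma>1$, the solution is a vertex for $t\le(1-\varepsilon)\tau$, and it has $\tau(t-\tau)+o(\log n)$ nonzero coordinates for $\tau\le t\le2\tau$. If $t\ge2\tau$, $t\to\infty$ and $t=o(\sqrt n)$, the number of nonzero coordinates lies between $t^2/5$ and $(1/4+o(1))t^2$. For i.i.d. normal entries these bounds hold however slowly $t$ grows. For uniform or exponential entries, in contrast, every fixed $t>0$ produces $(2+o(1))\log n/\log\log n$ nonzero coordinates. All statements hold with probability tending to one.

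**Keywords** Quadratic optimization · Sparse solutions · Random matrices · Phase transition · Kac–Rice formula

**Mathematics Subject Classification** 90C20 · 90C26 · 60B20

## 1 Introduction

The object of this paper is the standard quadratic optimization problem (StQP)

$$\min\ x^TQx\qquad\text{s.t.}\quad x\in\Delta_n=\{x\ge0:\ \mathbf e^Tx=1\},\tag{1}$$

with $Q=W+tI$. Here $W$ is a random symmetric matrix, $t=t_n\ge0$ is deterministic, and $\mathbf e$ is the vector of ones. We study the number $K$ of nonzero coordinates of a global solution.

Chen, Peng and Zhang [11] proved that for $t=0$, and for entry laws such as the uniform and the exponential, $K$ is bounded in probability. Their Assumption 2.1(b) requires a diagonal entry to be as likely to be small as an off-diagonal one, up to a constant factor. A shift is the simplest way to violate this requirement. It also arises in practice, as a ridge penalty and in deterministic equivalents of robust StQPs [5]. How large a shift does sparsity tolerate, and how does the support grow afterwards?

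Later work on the support has concerned upper bounds. For the Gaussian orthogonal ensemble (GOE), Chen and Peng [10] showed that $K\le2$ with high probability, and Chen [9] improved this to $K=1$. Chen and Pittel [12] obtained polylogarithmic bounds for a broad class of laws. Chen [8] allowed the diagonal to have its own law, under a tail condition that forces $K\le4$. As far as we know, none of these works determines the size of a support that grows.

Our main result concerns independent centered normal entries, of variance $1$ off the diagonal and $\sigma^2\in[1,2]$ on it. The case $\sigma=1$ is the family tested numerically in [11], and $\sigma=\sqrt2$ is the GOE. Let $\tau=(\sigma-1)\sqrt{2\log n}$. We prove that, with high probability,

$$\begin{array}{ll}
K=1, & \text{if }\sigma>1,\ t\le(1-\varepsilon)\tau;\\[2pt]
K=\tau(t-\tau)+o(\log n), & \text{if }\sigma>1,\ \tau\le t\le2\tau;\\[2pt]
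t^2/5\le K\le(1/4+o(1))\,t^2,\quad & \text{if }t\ge2\tau,\ t\to\infty,\ t=o(\sqrt n).
\end{array}$$

At $t=\tau$ the smallest diagonal entry meets the smallest other entry of its row, to leading order. These are the two quantities compared in [11, Theorem 3.2], so the i.i.d. model of that paper sits at the critical point. For $\sigma=1$ and $t=o(\sqrt n)$, we find that $K$ is bounded in probability exactly when $t$ is bounded. Uniform and exponential entries are more fragile: any fixed $t>0$ gives $K\sim2\log n/\log\log n$.

It was observed in [11] that the inertia bound of Hager et al. [15] cannot explain sparsity, since the semicircle law makes about half of the eigenvalues positive. The semicircle law becomes informative when it is applied to the support. A typical $k\times k$ principal submatrix of $Q$ is positive semidefinite only up to $k\approx t^2/4$. The line $\tau(t-\tau)$ is tangent to this parabola at $t=2\tau$, and from there on the support keeps at least four fifths of that size.

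For $t$ of order $\sqrt n$, problem (1) is the random replicator model, analyzed non-rigorously by Diederich and Opper [14]. For the related Lotka–Volterra model, Biroli et al. [3] predicted that the semicircle bound is saturated, and Ros et al. [17] counted equilibria by the Kac–Rice formula. We use that formula too, for supports of size $o(n)$. Our test vectors resemble the near-optimizers found by Chen and Sen [7] on $\ell_p$ spheres. The nested constraints in Lemma 2.2 come from Derrida's generalized random energy model [13].

Section 2 collects the probability estimates. Section 3 treats uniform and exponential entries, Section 4 treats normal entries, and Section 5 lists what remains open.

We write $L=\log n$, and $\|\cdot\|$ for the Euclidean or operator norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. "Whp" means with probability tending to one, and statements about $K$ hold for all global solutions simultaneously. A global solution $x$ with value $z^*$ and support $S$ satisfies

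$$(Qx)_i\ge z^*\ \text{ with equality for }i\in S,\qquad v^TQ_Sv\ge0\ \text{ whenever }\mathbf e^Tv=0.\tag{2}$$

## 2 Some probability estimates

This section and Section 4 use the following model.

**Assumption 2.1** The entries $W_{ij}$, $i\le j$, are independent centered normals, of variance $1$ for $i<j$ and $\sigma^2$ for $i=j$. The number $\sigma\in[1,\sqrt2]$ is fixed.

We rely on four standard facts [1,6].

- If $F$ is an $A$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{p(F-\mathbb EF)}\le e^{p^2A^2/2}$ for all real $p$.
- Of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique).
- The mean spectral distribution of $W/\sqrt n$ converges, against Lipschitz functions, to the semicircle law $\rho_{sc}$ on $[-2,2]$.
- The ordered eigenvalues of two symmetric matrices differ in $\ell_1$ by at most the trace norm of the difference, and in $\ell_2$ by at most its Frobenius norm.

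Define $b$ by $\bar\Phi(b)=1/n$. Then $b=\sqrt{2L}+o(1)$, and the maximum of $n$ or $n-1$ independent standard normals is $b+O_P(1/b)$. By the union bound, whp

$$\max_{i,j}|W_{ij}|=O(b),\qquad \max_{i\ne j}\,(W_{ii}/\sigma+W_{ij})\le2b+o(1).\tag{3}$$

**Lemma 2.2** *Whp, uniformly in $x\in\Delta_n$,*

$$x^TWx\le b\Big(2\|x\|-(2-\sigma)\|x\|^2-\tfrac1{32}(\|x\|-\|x\|_\infty)^2\Big)+o(b).$$

*Proof* Multiplying a standard normal diagonal by $\sigma$ adds at most $(\sigma-1)(b+o(1))\|x\|^2$ to the form. We may therefore take $\sigma=1$.

Round each coordinate down to a power of $1+1/L$ in $[n^{-2},1]$, or to zero. This moves $x$ by $o(1)$ in $\ell_1$, so by (3) it changes both sides by $o(b)$. The grid has $O(L^2)$ values.

For distinct indices $i_1,i_2,\dots$ and positive grid values $x_1,x_2,\dots$, the variables

$$\gamma_j=\frac{W_{i_ji_j}x_j+2\sum_{l<j}W_{i_li_j}x_l}{\big(x_j^2+4\sum_{l<j}x_l^2\big)^{1/2}}$$

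are independent standard normals. Fix $\varepsilon>0$ and put $B=(1+\varepsilon)\sqrt{2L}$. There are $(O(nL^2))^j$ choices for the first $j$ indices and values, and $P(\chi_j^2>jB^2)\le(B^2e^{1-B^2})^{j/2}$. Hence whp $\sum_{l\le j}\gamma_l^2\le jB^2$ for all $j$ and all choices.

Take a rounded vector, scale it to a unit vector $u$, and list its positive coordinates as $u_1\ge u_2\ge\cdots$. Put

$$q_j=\sum_{i>j}u_i^2,\qquad d_j=u_j^2(4-3u_j^2-4q_j),\qquad \omega_j=\min(2u_j,1).$$

Since $\omega_j$ is nonincreasing, summation by parts gives

$$u^TWu=\sum_j\gamma_j\sqrt{d_j}\le\frac B2\sum_j\Big(\omega_j\frac{\gamma_j^2}{B^2}+\frac{d_j}{\omega_j}\Big)\le\frac B2\sum_j\Big(\omega_j+\frac{d_j}{\omega_j}\Big).$$

Direct expansion shows that $\frac12(\omega_j+d_j/\omega_j)=2u_j-u_j^2(u_j^2+2q_j)-c_j$, where

$$c_j=\begin{cases}\frac14u_j^3+\big(\frac1{2u_j}-1\big)u_j^2(u_j^2+2q_j),&u_j\le\frac12,\\[3pt] \frac12(1-u_j)^2(u_j^2+2u_j-1),&u_j>\frac12.\end{cases}$$

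All $c_j$ are nonnegative, and $\sum_ju_j^2(u_j^2+2q_j)=1$. If $u_1>\frac12$, then $c_1\ge(1-u_1)^2/8$. Otherwise $\sum_jc_j\ge\frac14u_1^3+\frac1{2u_1}-1\ge\frac1{32}$. In both cases

$$u^TWu\le B\big(2\|u\|_1-1-(1-u_1)^2/32\big).$$

Undo the scaling and let $\varepsilon\downarrow0$. □

For large shifts we need a second bound. Put $b_t=\sqrt{2\log(n/t^2)}$.

**Lemma 2.3** *Let $t/b\to\infty$, $t=o(\sqrt n)$ and $0<\varepsilon<\frac12$. Whp, for all $x\in\Delta_n$,*

$$x^TWx\le2(1+\varepsilon)b_t\|x\|+\varepsilon t\|x\|^2.$$

*Proof* Let $M_\rho$ be the maximum of $x^TWx$ over $x\in\Delta_n$ with $\|x\|\le\rho$. On this set,

$$\operatorname{Var}(x^TWx-y^TWy)\le2\|xx^T-yy^T\|_F^2\le4\rho^2\|x-y\|^2+(\|x\|^2-\|y\|^2)^2.$$

We may thus compare with the process $2\rho\,g^Tx+g_0\|x\|^2$, where $(g_0,g)$ is standard normal. We have $g^Tx\le b_t+\rho\|(g-b_t\mathbf e)_+\|$ and

$$\mathbb E\|(g-b_t\mathbf e)_+\|^2\le2n\phi(b_t)/b_t^3=o(t^2).$$

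Hence $\mathbb EM_\rho\le2b_t\rho+o(t)\rho^2$. By concentration, $M_\rho$ exceeds its mean by $\varepsilon t\rho^2/4$ with probability at most $e^{-\varepsilon^2t^2/64}$. A union bound over the $O(L)$ relevant radii $(1+\varepsilon)^j/\sqrt n$ finishes the proof. □

The last estimate supplies the density and the determinant in the Kac–Rice formula. Let $X$ be an $m\times m$ matrix satisfying Assumption 2.1, and let $h$ be an independent standard normal vector. For $\theta,\lambda>0$ and a vector $\delta\ge0$ with $\|\delta\|<1$, put

$$w=\theta\|\delta\|_1,\qquad \zeta=\sqrt{1-\|\delta\|^2}\,h+X\delta,\qquad \eta=\theta\mathbf e+t\delta.$$

Let $\mathcal A$ be the event that $X$ has at most one eigenvalue above $t$, and let

$$D=\frac1{1+\lambda}\,\mathbb E\big[\,|\det(tI+\lambda\mathbf e\mathbf e^T-X)|\,1_{\mathcal A}\ \big|\ \zeta=\eta\,\big].$$

**Lemma 2.4** *The following bounds hold uniformly in the parameters that they do not restrict.*

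(I) *The density of $\zeta$ at $\eta$ is at most $2\phi(\theta)^m\exp\frac{(t-w)^2-t^2}2$.*

(II) *If $t\to\infty$, $w\le2t$ and $m/t^2\to\chi(1-\chi)$ with $0\le\chi\le\frac12$, then*

$$D\le t^m\exp\Big(t^2\big[\chi(1-\chi)\log(1-\chi)+\chi^2/2+o(1)\big]\Big).$$

(III) *For each $\varepsilon>0$ there is $c>0$ such that $D\le e^{-cm^2}$ whenever $m$ is large, $t\le(2-\varepsilon)\sqrt m$ and $w\le4\sqrt m$.*

*Proof* Put $\nu=2-\sigma^2\in[0,1]$. The covariance of $\zeta$ is $C=I+\delta\delta^T-\nu\operatorname{diag}(\delta_i^2)$. Thus $I+O\preceq C\preceq I+\delta\delta^T$, where $O$ is the off-diagonal part of $\delta\delta^T$.

For a unit vector $z$, let $p_+$ and $p_-$ be the sums of the positive and negative parts of the numbers $\delta_iz_i$. Then $p_++p_-\le1$, so $z^TOz\ge-2p_+p_-\ge-\frac12$. It follows that $C\succeq I/2$ and $\log\det C\ge\operatorname{Tr}O-\|O\|_F^2\ge-1$. Moreover,

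$$\eta^TC^{-1}\eta\ge\|\eta\|^2-\frac{(\delta^T\eta)^2}{1+\|\delta\|^2}=m\theta^2+t^2-\frac{(t-w)^2}{1+\|\delta\|^2}.$$

This proves (I).

By Gaussian regression, the conditional law of $X$ is the law of

$$\tilde X=X+\Lambda+\delta\xi^T+\xi\delta^T,\qquad \xi=C^{-1}(\eta-\zeta),\quad \Lambda=-\nu\operatorname{diag}(\delta_i\xi_i).$$

Put $U=t+w+\|\zeta\|$. Since $\|\theta(C-I)\mathbf e\|\le w$, we have $\|\xi-\theta\mathbf e\|\le2U$. Consequently $\Lambda$ has trace norm at most $3U$, and

$$N:=1+t+\|\tilde X\|\le1+\|X\|+10\sqrt m\,U.$$

Let $J=tI+\lambda\mathbf e\mathbf e^T-\tilde X$. Its largest singular value is at most $(1+\lambda)mN$, and the others are at most $N$.

For (II), fix $\alpha\in(0,1)$ and set $\Gamma(Y)=\sum_i\log\max(|t-\mu_i(Y)|,\alpha t)$, where $\mu_i(Y)$ are the eigenvalues of $Y$. The matrix $J$ differs from $tI-X-\Lambda$ by a matrix of rank at most three. Once $\alpha t\ge1$, interlacing of singular values gives

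$$\frac{|\det J|}{1+\lambda}\le mN^3e^{\Gamma(X+\Lambda)}\le mN^3e^{3U/(\alpha t)}e^{\Gamma(X)}.$$

As a function of standard normals, $\Gamma(X)$ has Lipschitz constant at most $\sqrt{2m}/(\alpha t)=O(1)$. Hölder's inequality and concentration yield $D\le t^{O(1)}e^{\mathbb E\Gamma(X)}$.

If $\chi=0$, then $\mathbb E\Gamma(X)\le m\log t+O(m^{3/2}/t)$, which suffices. If $\chi>0$, put $\kappa=\chi(1-\chi)$. Then

$$\mathbb E\Gamma(X)=m\log t+m\int\log\max(1-\sqrt\kappa\,z,\alpha)\,d\rho_{sc}(z)+o(t^2).$$

Let $\alpha\downarrow0$ and use the logarithmic potential of the semicircle law,

$$\int\log(1-\sqrt\kappa\,z)\,d\rho_{sc}(z)=\log(1-\chi)+\frac{\chi}{2(1-\chi)}.$$

This proves (II).

For (III), set $G(Y)=\sum_i\min\{(\mu_i(Y)/\sqrt m-2+\varepsilon)_+,1\}$. The variable $G(X)$ is $\sqrt2$-Lipschitz, and its mean is at least $c_1m$ for large $m$. If $\tilde X$ has at most one eigenvalue above $t$, then $X+\Lambda$ has at most three, and so $G(X)\le3+3U/\sqrt m$. By concentration of $G(X)$ and $\|\zeta\|$, this event has probability at most $e^{-c_2m^2}$. Finally $\mathbb E(mN^m)^2=e^{O(m\log m)}$, and the Cauchy–Schwarz inequality gives (III). □

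## 3 The support for uniform and exponential entries

We begin with the laws that motivate [11]. The shift makes the problem resemble the Motzkin–Straus formulation of maximum clique [16], and the first step below is the usual clique argument for random graphs [4].

**Theorem 3.1** *Let the entries $W_{ij}$, $i\le j$, be i.i.d. and nonnegative, with a bounded density and with $P(W_{12}\le p)\ge cp$ for some $c>0$ and all small $p$. Suppose that $n^{-o(1)}\le t=o(\log n)$. Then whp*

$$K=(2+o(1))\,\frac{\log n}{\log(t^{-1}\log n)}.$$

*Proof* Put $\ell=\log(L/t)$ and $k_0=2L/\ell$. Both tend to infinity and both are $o(L)$. Fix a small $\varepsilon>0$.

Let $k=\lfloor(1-\varepsilon)k_0\rfloor$ and $\pi=P(W_{12}\le t/L)\ge ce^{-\ell}$. Let $Y$ count the $k\times k$ principal submatrices of $W$ with all entries at most $t/L$. Two random $k$-sets share $j$ elements with probability at most $(k^2/n)^j$. Since $\pi^{-(k+1)/2}\le n^{1-\varepsilon+o(1)}$,

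$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{j=1}^k\Big(\frac{k^2}n\,\pi^{-(k+1)/2}\Big)^j\to0.$$

So whp $z^*\le t/k+t/L$. As $\varepsilon$ is arbitrary,

$$z^*\le(1+o(1))\,t/k_0=O(\ell e^{-\ell}).$$

For an optimal $x$, condition (2) and $W\ge0$ give $x_i\le z^*/t\le(1+o(1))/k_0$. This proves the lower bound on $K$.

For the upper bound, let $A$ bound the density. The average of $N$ independent entries is at most $z$ with probability at most

$$(ANz)^N/N!\le(eAz)^N.\tag{4}$$

Put $m=\lceil L\rceil$. There are at most $e^{2m^2}$ submatrices of size $m\times m$, and each contains at least $m^2/2$ independent entries. By (4), whp all of them have average at least some constant $c'>0$. Any $v\in\Delta_n$ with $\|v\|_\infty\le1/m$ is a convex combination of uniform vectors on $m$-sets, and hence $v^TWv\ge c'$.

Call a coordinate of $x$ light if it is below $e^{-\varepsilon\ell}/k_0=o(1/L)$, and heavy otherwise. Since $x^TWx\le z^*\to0$, the preceding paragraph shows that the light coordinates have total mass $o(1)$. There are therefore at least $h=\lceil(1-\varepsilon)k_0\rceil$ heavy coordinates.

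Suppose that $K\ge k'=\lceil(1+10\varepsilon)k_0\rceil$. Choose a set $H$ of $h$ heavy indices, and a set $S'\supset H$ of $k'$ indices in the support. By (2), $\sum_{j\in H}W_{ij}\le z^*k_0e^{\varepsilon\ell}$ for each $i\in S'$. So the $N\ge h(k'-h/2)$ distinct entries in $S'\times H$ have average $O(\ell e^{-(1-\varepsilon)\ell})$. By (4), such sets exist with probability at most

$$n^{k'}e^{-(1-2\varepsilon)\ell N}\le\exp\big(-\ell k_0k'\,[4\varepsilon+O(\varepsilon^2)+o(1)]\big)\to0.$$

This proves the upper bound. □

## 4 The support for normal entries

We return to Assumption 2.1. Since $W$ and $-W$ have the same law, we take $Q=tI-W$ and maximize

$$f(x)=x^TWx-t\|x\|^2$$

over $\Delta_n$. Let $\lambda=-z^*$ be the maximum. Given an optimal $x$, we call the index of a largest coordinate its *center* and label it $1$. With $a=t+(2-\sigma)b=b+t-\tau+o(1)$, Lemma 2.2 gives

$$\lambda\le2b\|x\|-a\|x\|^2-\tfrac b{32}(\|x\|-x_1)^2+o(b).\tag{5}$$

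This already settles the range below the threshold.

**Theorem 4.1** *Under Assumption 2.1, if $\sigma>1$ and $0\le t\le(1-\varepsilon)\tau$ for a fixed $\varepsilon>0$, then whp $K=1$.*

*Proof* The best vertex has value $2b-a+o(b)$. The function $2b\rho-a\rho^2$ has slope at least $2\varepsilon\tau-o(1)$ on $[0,1]$, so (5) forces $x_1\to1$. By (2) and (3), $W_{11}=\sigma b+o(b)$, and any other index $j$ in the support would satisfy

$$W_{1j}=\lambda+o(b)\ge b+\varepsilon\tau-o(b).$$

This contradicts (3). □

Now let $\tau\le t=o(\sqrt n)$. By passing to subsequences, we may assume that $t/b$ converges in $[0,\infty]$, and that $t$ either is bounded or tends to infinity. If $t\to\infty$, put $T=t$. If $t$ is bounded, let $T$ be any sequence with $T\to\infty$ and $T=o(b)$. To an optimal $x$ we attach the numbers

$$r=\frac{1-x_1}{x_1},\qquad\theta=\frac\lambda{\|x\|},\qquad w=\frac{\lambda(1-x_1)}{\|x\|^2}.$$

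The size of the support will be governed by $w$.

**Proposition 4.2** *Whp every global solution satisfies $\lambda>0$, $\theta\to\infty$ and $w\le2T$. If $t\to\infty$, then $w=t-\tau+o(t)$. In addition:*

(A) *if $t/b\to\infty$, then $\lambda,\theta,r\le n$;*

(B) *if $t/b$ has a finite positive limit, then $\lambda,\theta=O(b)$, $r=O(1)$ and $W_{11}\ge\sigma b-o(b)$;*

(C) *if $t/b\to0$, which requires $\sigma=1$, then $r\le\frac12$, $|\lambda-b+t|\le2T^2/b$ and $W_{11}\ge b-o(T^2/b)$.*

*Proof* In cases (A) and (B) we use the following test vector. Put weight $\rho=\min(1,b_t/a)$ on the index of the largest diagonal entry. Spread the remaining weight evenly over the indices of the $\lceil t^2\rceil$ largest off-diagonal entries in its row. Whp those entries are at least $(1-o(1))b_t$, and the terms of $f$ not involving that row contribute $O(1/t)$. Since $\rho\sim b_t/a$,

$$\lambda\ge\rho^2(\sigma b-t)+2\rho(1-\rho)b_t-o(b_t^2/a)\ge(1-o(1))\,b_t^2/a.\tag{6}$$

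In case (A) we have $a\sim t$. Lemma 2.3 and (6) give $\lambda\sim b_t^2/t$ and $\|x\|\sim b_t/t\to0$. Hence $\theta\sim b_t$ and $w\sim t$. Also $r\le n$, because $x_1\ge1/n$.

In case (B) we have $b_t\sim b$. Then (5) and (6) give $\lambda\sim b^2/a$ and $x_1\sim\|x\|\sim b/a$. Hence $\theta\sim b$ and $w=a-b+o(t)$.

It remains to bound $W_{11}$ in this case. For fixed $\varepsilon>0$, a union bound shows that whp no row has $\lceil2/\varepsilon\rceil$ off-diagonal entries above $(1+\varepsilon)b$. Since $\max_{j\ne1}x_j\to0$, it follows that $\sum_{j\ne1}W_{1j}x_j\le(1-x_1)b+o(b)$. Condition (2) at the center now gives $W_{11}\ge2b+t-a-o(b)=\sigma b-o(b)$.

In case (C), comparing (5) with the best vertex gives $\lambda\sim b$ and $v:=1-x_1\to0$. By (2) and (3), $W_{1j}\sim b$ for every $j\in S$, including $j=1$.

Consider triples $(i,j,l)$ with $j,l\ne i$, allowing $j=l$, for which

$$W_{ii},\,W_{ij},\,W_{il}\ge(1-\varepsilon)b,\qquad W_{jl}\ge3\sqrt\varepsilon\,b.$$

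Their expected number is at most $n^{6\varepsilon-9\varepsilon+o(1)}$. So whp $W_{jl}\le o(b)$ for all $j,l\in S\setminus\{1\}$.

Write $W_{11}=b-g$. Then $g\ge-O_P(1/b)$, and (3) gives $W_{1j}\le b+g+o(1)$ for $j\neq1$. Therefore

$$\begin{aligned}\lambda&\le(1-v)^2(b-g-t)+2v(1-v)(b+g+o(1))+o(b)v^2\\&= b-t-(1+o(1))g+(2t+o(1))v-(1+o(1))bv^2.\end{aligned}\tag{7}$$

If $t$ is bounded, the best vertex gives $\lambda\ge b-t-O_P(1/b)$. By (7), the numbers $g$, $v$ and $\lambda-b+t$ are all $O_P(1/b)$, and so $w=O_P(1)$.

If $t\to\infty$, start at the best vertex and move weight $t/b$ to the index of the largest off-diagonal entry in its row. This gives $\lambda\ge b-t+(1-o(1))t^2/b$. Now (7) forces $g=o(t^2/b)$, $v\sim t/b$ and $\lambda-b+t\sim t^2/b$. In particular $w\sim t$. □

Fix deterministic error terms in Proposition 4.2 so that its conclusions hold on an event $\mathcal G$ with $P(\mathcal G)\to1$. For $m\ge1$, let $P_m$ be the probability that $\mathcal G$ holds and some global solution has exactly $m+1$ nonzero coordinates.

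We bound $P_m$ by the Kac–Rice formula [2, Theorems 6.2 and 6.4]. Let $Z$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$ that depends affinely on $W$. Suppose that each $Z(z)$ has a density $p_z$, and that almost surely no zero of $Z$ is degenerate. Then

$$\mathbb E\sum_{z:\,Z(z)=0}\psi(z,W)=\int p_z(0)\,\mathbb E\big[\,|\det Z'(z)|\,\psi(z,W)\ \big|\ Z(z)=0\,\big]\,dz.$$

This holds for bounded continuous $\psi\ge0$. Both sides define measures, so it extends to all Borel $\psi\ge0$.

**Proposition 4.3** *Uniformly in $m\ge1$,*

$$P_m\le e^{o(T^2+m)}\,\sup\ \frac{w^{m-1}}{(m-1)!}\,\exp\Big(\frac{(t-w)^2-t^2}2\Big)\,D.\tag{8}$$

*Here $D$ is as in Lemma 2.4, and the supremum runs over the parameters allowed by Proposition 4.2.*

*Proof* The center and the other $m$ indices can be chosen in $n\binom{n-1}m$ ways. Fix one choice and write

$$W_S=\begin{pmatrix}W_{11}&h^T\\h&X\end{pmatrix},\qquad x_S=\frac{(1,y)}{1+r},\qquad y>0,\quad r=\|y\|_1.$$

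The equalities in (2) say that $(\lambda,y)$ is a zero of the field $Z=(Z_0,Z_1)$, where

$$Z_0=W_{11}-t+h^Ty-\lambda(1+r),\qquad Z_1=h+(X-tI)y-\lambda(1+r)\mathbf e.$$

This reparametrizes a linear system in $(\lambda,x_S)$ that is almost surely nonsingular, so its zeros are nondegenerate.

In the Jacobian, add $y^T$ times the last $m$ rows to the first row. At a zero, that row becomes $(-(1+r)^2,0,\dots,0)$. Hence

$$|\det Z'|=(1+r)^2\,|\det(tI+\lambda\mathbf e\mathbf e^T-X)|.$$

We count the zeros that obey Proposition 4.2 and the remaining conditions in (2). The factors in the Kac–Rice formula are as follows.

- The inequalities outside $S$ are independent of $W_S$ and have probability $\Phi(\theta)^{n-1-m}$.
- The second-order condition makes $tI-X$ positive semidefinite on a hyperplane, so it implies $\mathcal A$.
- The entry $W_{11}$ is independent of $(h,X)$ and occurs only in $Z_0$. It contributes at most $\phi^*$, the supremum of its density over the range allowed by Proposition 4.2.
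- With $\delta=y/\sqrt{1+\|y\|^2}$, we have $Z_1=\sqrt{1+\|y\|^2}\,(\zeta-\eta)$ and $w=\theta\|\delta\|_1$. By Lemma 2.4(I), the density of $Z_1$ at $0$ is at most $2(1+\|y\|^2)^{-m/2}\phi(\theta)^m\exp\frac{(t-w)^2-t^2}2$.

Let $B_m(\theta)=\binom{n-1}m\bar\Phi(\theta)^m\Phi(\theta)^{n-1-m}$. This is a binomial probability, so it is at most $1$. We use

$$\phi(\theta)\le\theta(1+\theta^{-2})\bar\Phi(\theta),\qquad \frac{\theta}{\sqrt{1+\|y\|^2}}=\frac wr\le\theta,$$

and note that $(1+\theta^{-2})^m=e^{o(m)}$.

Write $y=r\omega$ with $\omega\in\Delta_m$. Then $dy=r^{m-1}\,dr\,d\omega/(m-1)!$, where $d\omega$ is the uniform probability measure. The factor $r^{m-1}$ cancels, and we obtain the supremum in (8) multiplied by $2e^{o(m)}\Pi$, where

$$\Pi=n\phi^*\sup_\omega\iint(1+\lambda)(1+r)^2\,\theta\,B_m(\theta)\,dr\,d\lambda$$

and the integral runs over the allowed parameters.

It remains to show that $\Pi\le e^{o(T^2)}$. The bound $B_m\le1$ gives $\Pi\le n^{O(1)}$ in case (A) and $\Pi\le n^{o(1)}$ in case (B). Both suffice.

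In case (C) we have $n\phi^*\le2b\,e^{o(T^2)}$ and $(1+\lambda)(1+r)^2\theta=O(b^2)$, and $\lambda$ ranges over an interval of length $4T^2/b$. For $r\le\frac12$, the function $\theta=\lambda(1+r)/\sqrt{1+r^2\|\omega\|^2}$ satisfies $\theta\ge\lambda$ and $\partial\theta/\partial r\ge\lambda/3$. Since $\bar\Phi(\theta)\le\phi(\theta)/\lambda$,

$$\int B_m(\theta)\,dr\le\frac3{\lambda^2}\int_{\mathbb R}\binom{n-1}m\bar\Phi^{m-1}\Phi^{n-1-m}\phi\,d\theta=\frac3{m\lambda^2}.$$

The powers of $b$ cancel, leaving $\Pi=O(T^2)e^{o(T^2)}$. □

We can now prove the main result.

**Theorem 4.4** *Let Assumption 2.1 hold, and put $\tau=(\sigma-1)\sqrt{2\log n}$.*

(I) *If $\sigma=1$ and $t$ is bounded, then $K$ is bounded in probability.*

(II) *If $\sigma>1$ and $\tau\le t\le2\tau$, then whp $K=\tau(t-\tau)+o(\log n)$.*

(III) *If $t\ge2\tau$, $t\to\infty$ and $t=o(\sqrt n)$, then whp $t^2/5\le K\le(1/4+o(1))\,t^2$.*

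*Proof* Fix $\varepsilon>0$. For $m\ge(\frac14+\varepsilon)T^2$, relation (8) and Lemma 2.4(III) give

$$P_m\le e^{O(m\log m)-cm^2}.\tag{9}$$

The sum of these bounds tends to zero. This proves the upper bound in (III). It also proves (I), because there $T$ may grow arbitrarily slowly.

Now let $t\to\infty$, and pass to a subsequence on which $(t-\tau)/t\to s\in[0,1]$. Then $w/t\to s$ on $\mathcal G$. Suppose that $m/t^2\to\chi(1-\chi)$ with $0\le\chi\le\frac12$. Relation (8), Lemma 2.4(II) and the bound $j!\ge(j/e)^j$ yield

$$\limsup\frac{\log P_m}{t^2}\le\Sigma(s,\chi):=\frac{(1-s)^2-(1-\chi)^2}2+\chi(1-\chi)\log\frac s\chi.\tag{10}$$

The last term is read as $0$ if $\chi=0$, and as $-\infty$ if $s=0<\chi$. Differentiating in $s$ gives

$$\Sigma(s,\chi)=-\int_\chi^s\frac{(z-\chi)(1-\chi-z)}z\,dz.\tag{11}$$

In part (II) we have $s\le\frac12$. By (11), $\Sigma(s,\chi)<0$ unless $\chi=s$. The value $\chi=s$ corresponds to $m=\tau(t-\tau)+o(t^2)$.

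In part (III) we have $s\ge\frac12$. If $\chi(1-\chi)\le\frac15$, then $\chi<0.28$. By (11), $\Sigma(\cdot,\chi)$ decreases strictly from $0$ on $[\chi,1-\chi]$ and increases on $[1-\chi,1]$. At the right endpoint,

$$\Sigma(1,\chi)=\frac{1-\chi}2\Big(2\chi\log\frac1\chi+\chi-1\Big)<0,$$

because $2\chi\log(1/\chi)+\chi$ increases on $[0,0.28]$ and is below $0.993$ at $0.28$. Hence $\Sigma(s,\chi)<0$ here too.

Call $m\ge1$ bad if $|m-\tau(t-\tau)|\ge\varepsilon t^2$ in part (II), or if $m\le t^2/5$ in part (III). Among the bad $m\le t^2$, let $m_n$ maximize $P_m$. Along any subsequence on which $m_n/t^2$ converges, either (9) or (10) gives $P_{m_n}\le e^{-c't^2}$ eventually, for some $c'>0$. So the total probability of these bad values is at most $t^2P_{m_n}\to0$. Values $m>t^2$ are covered by (9).

Finally, $K=1$ means $w=0$. On $\mathcal G$ this is possible only when $s=0$, where it agrees with (II). □

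## 5 Conclusions

We have measured how a diagonal shift erodes the sparsity of random StQPs. For normal entries, the leading order of the optimal solution determines the parameter $w$, and a count of stationary points converts $w$ into a support size. The dimension cancels from this count, which is why the bounds for i.i.d. normal entries do not involve $n$. For uniform and exponential entries, a fixed shift already makes the support grow with $n$.

Two questions remain. First, the limit of $K/t^2$ for $t>2\tau$ is not determined here. The marginal stability prediction of [3] suggests $1/4$. Our count cannot prove this, since $\Sigma(s,\chi)>0$ when $s>\frac12$ and $\chi$ is close enough to $\frac12$. Second, Theorem 3.1 stops at $t=o(\log n)$. It would be interesting to know whether uniform entries pass to quadratic growth beyond that scale.
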